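# Radii of Attraction for the Weighted Hebb Rule at Small Extensive Load

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sequential dynamics, at a fixed temperature $T>0$, in a network of $N$ neurons that stores $p=\alpha N$ random patterns with bounded, unequal weights. Let $G$ be the top of the weight distribution, and consider a stable pattern of weight $g$ with $T<g<G$. We prove that, as $N\to\infty$ and then $\alpha\to0$, recall from a randomly corrupted cue has a sharp threshold. The critical overlap is $\alpha^{(g-T)/(2(G-T))+o(1)}$, and we determine it up to a factor $1+o(1)$. Below it, with probability tending to one, the pattern is not recalled for a time exponential in $N$. At small load we also find the logarithm of the recall probability for every cue overlap, with error $O(p\log\log(N/p))$. This gives the leading term in the logarithmic volume of the basin of attraction.

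## 1 Introduction

Much is known about the equilibrium of Hebbian networks with extensively many patterns [1–3]. Much less is known about which initial states lead to which memory. Marzban and Viswanathan [4] studied the rule in which each pattern has its own weight, for finitely many patterns. They pointed out that the weights should control the radii of attraction, described this dependence as difficult, and ended by asking for the relative sizes of the basins. We treat both questions at small extensive load.

Basins of weighted patterns have been computed numerically for a few patterns [5,6], and the capacity of the rule was studied by mean field methods in [7]. For equal weights and zero temperature, Komlós and Paturi [8] proved that a positive fraction of errors can be corrected at small load. Critical overlaps have been estimated by approximate closed equations for a signal and a noise variable [9]. We know of no earlier rigorous asymptotic formula for a critical overlap or a basin volume under the weighted rule at extensive load.

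A signal-to-noise estimate suggests a critical overlap of order $\sqrt\alpha$, with the weights in the prefactor. We shall find that they enter the exponent. Suppose, for example, that a fraction $w$ of the patterns carry the largest weight $G$. As $\alpha\to0$ at fixed $T>0$, a stable pattern of weight $g\in(T,G)$ has critical overlap

$$a_c\sim\kappa\Big(\frac{Gw\alpha}{G-T}\Big)^{\frac{g-T}{2(G-T)}}$$

for random cues, where $\kappa$ is fixed by the separatrix of an explicit planar flow. We shall also find the exponentially small probability of recall from much weaker cues.

The exponent of that probability has the form conjectured by Mikami [10], and proved by Bakhtin and Chen [11], for diffusions of fixed dimension near a repelling point. Their results do not apply here. Our overlaps have dimension proportional to $N$ and do not form a Markov process. Moreover, a path that leaves the origin in the wrong direction might still reach the pattern through a chain of saddles, as in the planar networks of [12]. We control all such detours at once by a maximum principle.

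Section 2 sets up the dynamics. Section 3 proves the maximum principle and a bound valid for exponentially long times. Recall probabilities are computed in section 4 and critical overlaps in section 5. The last section collects the conclusions.

## 2 The network at extensive load

Let $\sigma_i^\nu=\pm1$, for $i\le N$ and $\nu\le p$, be independent fair signs, and write $\sigma_i=(\sigma_i^\nu)_{\nu}\in\mathbb R^p$. The local fields are

$$h_i=\sum_{j\ne i}J_{ij}s_j,\qquad J_{ij}=\frac1N\sum_\nu g_\nu\sigma_i^\nu\sigma_j^\nu .$$

In continuous time, the neuron $s_i=\pm1$ flips at rate

$$c_i=\tfrac12(1-s_i\theta_i),\qquad \theta_i=\tanh(h_i/T).$$

The overlap vector is $m=N^{-1}\sum_is_i\sigma_i=(m_1,m_\perp)$, and $|\cdot|$ is the Euclidean norm. Put

$$b_\nu=g_\nu/T,\qquad\lambda_\nu=b_\nu-1,\qquad\epsilon=\sqrt{p/N},\qquad\ell=\log(1/\epsilon).$$

Pattern 1 is the one to be recalled. Let $m_*>0$ solve $m_*=\tanh(b_1m_*)$. We assume, for a fixed $A\ge2$ and all $\nu$, that

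$$0\le b_\nu\le A,\qquad\lambda_1\ge1/A,\qquad b_\nu(1-m_*^2)\le1-1/A.\tag{1}$$

The last two conditions say that the Mattis state $m_*e_1$ exists and is stable in the sense of [4]. Throughout, $p\ge\log N$, so that $p\ge\ell$, and $\epsilon$ is small enough in terms of $A$. Until section 5, the positive constants $c,C$ depend only on $A$.

Under the law $P_a$, where $0\le a\le1$, the initial spins are independent with means $a\sigma_i^1$. Thus each bit of the cue is wrong with probability $(1-a)/2$. We consider two events:

- $\mathcal R$ (recall): $|m(t)-m_*e_1|\le\sqrt\epsilon$ for all $t\in[\ell^2,e^p]$.
- $\mathcal V$ (visit): $|m_1(t)|\ge1/\ell$ for some $t\in[\ell^2,e^p]$.

Clearly $\mathcal R\subset\mathcal V$. Lower bounds will concern $\mathcal R$ and upper bounds $\mathcal V$.

**The mean field drift:**

Write $bm=(b_\nu m_\nu)_\nu$, and let $\langle\!\langle\cdot\rangle\!\rangle$ be the average over $\sigma\in\{\pm1\}^p$. Define

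$$F(m)=\langle\!\langle\sigma\tanh(\sigma\cdot bm)\rangle\!\rangle,\qquad q(m)=\langle\!\langle\tanh^2(\sigma\cdot bm)\rangle\!\rangle\le C|m|^2.$$

By Khintchine's inequality, the first two derivatives of $F$ and $q$ have operator norm at most $C$, whatever $p$ is. The component $F_\nu$ is odd in $m_\nu$ and even in each other coordinate, while $q$ is even in every coordinate. Since $(\sigma^\nu)^2=1$,

$$\partial_\nu F_\nu=b_\nu(1-q).\tag{2}$$

Integration in $m_\nu$ gives

$$F_\nu=b_\nu(1-q)m_\nu+O(|m_\nu|^3),\qquad F_\nu/m_\nu\text{ lies between }0\text{ and }b_\nu.\tag{3}$$

**The patterns:**

Let $\mathcal N$ be a $1/4$-net of the unit sphere with at most $9^p$ points. Let $\mathcal X\ni0$ be an $\epsilon$-net of the ball $|x|\le2A$ with at most $e^{2p\ell}$ points. Put $\psi(y)=\min(y^2,8\ell)$.

**Lemma 1.** *With probability at least $1-e^{-p}$, for all $v\in\mathcal N$ and $|x|\le2A$,*

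$$\frac1N\sum_i\big((v\cdot\sigma_i)^2-8\ell\big)_+\le\epsilon,\tag{4}$$

$$\Big\|\frac1N\sum_i\sigma_i\sigma_i^{\top}\operatorname{sech}^2(x\cdot\sigma_i)-\langle\!\langle\sigma\sigma^{\top}\operatorname{sech}^2(x\cdot\sigma)\rangle\!\rangle\Big\|\le\epsilon\ell^2.\tag{5}$$

*Proof.* We have $\langle\!\langle e^{(v\cdot\sigma)^2/4}\rangle\!\rangle\le\sqrt2$. Each summand $X$ in (4) therefore satisfies $\mathbb Ee^{X/4}\le1+\sqrt2\epsilon^2$. So $\mathbb EX\le6\epsilon^2$, and (4) fails with probability at most $9^pe^{\sqrt2p-p/(4\epsilon)}$.

By Hoeffding's inequality, the empirical average of $\psi(v\cdot\sigma_i)\operatorname{sech}^2(x\cdot\sigma_i)$ is within $\epsilon\ell^2/4$ of its mean, except with probability $2e^{-cp\ell^2}$. Take a union bound over $\mathcal N\times\mathcal X$. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on $\mathcal N$. This proves (5) on $\mathcal X$, with bound $\epsilon\ell^2/2+C\epsilon$.

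The case $x=0$ gives $N^{-1}\sum_i(y\cdot\sigma_i)^2\le2|y|^2$ for all $y$. Hence moving $x$ by $\epsilon$ changes the truncated averages by at most $C\epsilon\ell$. ∎

Call the patterns *typical* if (4) and (5) hold, and fix typical patterns from now on. Then $|m|\le\sqrt2$, and for $|w_i|\le2$,

$$\Big\|\frac1N\sum_iw_i\sigma_i\sigma_i^{\top}\Big\|\le4\epsilon+2\max_{v\in\mathcal N}\Big|\frac1N\sum_iw_i\psi(v\cdot\sigma_i)\Big|.\tag{6}$$

Let $F_N(m)=N^{-1}\sum_i\sigma_i\tanh(\sigma_i\cdot bm)$. The difference $F_N-F$ vanishes at $0$, and by (5) it is $A\epsilon\ell^2$-Lipschitz on $|m|\le2$.

**The thermal noise:**

We have $ds_i=(\theta_i-s_i)dt+dM^i$ with martingales $M^i$, and $\theta_i=\tanh(\sigma_i\cdot bm)+O(\epsilon^2)$. Therefore

$$dm=\big(F_N(m)-m+O(\epsilon^2)\big)dt+dM,\tag{7}$$

where $M=N^{-1}\sum_iM^i\sigma_i$. Near the origin we shall use this in the form

$$dm_\nu=\big(\lambda_\nu m_\nu+O(|m|^2|m_\nu|)+\xi_\nu\big)dt+dM_\nu,\qquad|\xi|\le C\epsilon\ell^2|m|+C\epsilon^2.\tag{8}$$

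The covariance rate of $M$ is $\Sigma/N$, where

$$\Sigma=\frac4N\sum_ic_i\sigma_i\sigma_i^{\top},\qquad\Sigma_{\nu\nu}=2+O(|m|+\epsilon^2).$$

Split $s_i=\bar s_i+U_i$, with

$$\bar s_i(t)=e^{-t}s_i(0)+\int_0^te^{u-t}\theta_i\,du,\qquad U_i(t)=\int_0^te^{u-t}dM^i.$$

Then $|\bar s_i|\le1$ and $|U_i|\le2$. Put $z=N^{-1}\sum_i\bar s_i\sigma_i$.

Let $\mathcal G_t$ be the event that $|N^{-1}\sum_iw_iU_i|\le\epsilon\ell^3$ throughout $[0,t]$ for the following vectors $w$, indexed by $v\in\mathcal N$ and $x\in\mathcal X$:

- $w_i$ is $v\cdot\sigma_i$ clipped to $[-\sqrt{8\ell},\sqrt{8\ell}]$;
- $w_i=\psi(v\cdot\sigma_i)\tanh(x\cdot\sigma_i)$.

By Freedman's inequality [13], a martingale started at $0$, with jumps at most $j$ and predictable variation at most $V$, reaches absolute value $y$ with probability at most $2e^{-y^2/(2V+2jy)}$. Apply this on each unit time interval, with $j=C\ell/N$, $V=C\ell^2/N$ and $y=c\epsilon\ell^3$, and sum the geometrically decaying contributions to $U_i$. We find that, from any initial state, $\mathcal G=\mathcal G_{e^p}$ fails with probability at most $e^{-p\ell^3}$.

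The error from clipping is controlled by (4). Hence on $\mathcal G_t$, up to time $t$,

$$|m-z|\le3\epsilon\ell^3,\qquad\dot z=F(z)-z+\zeta,\qquad|\zeta|\le\epsilon\ell^4.\tag{9}$$

The estimates (7)–(9) remain valid for predictable, time-dependent $b_\nu\in[-A,A]$. Hoeffding's inequality and (5) also give, except with $P_a$-probability $e^{-p\ell^3}$,

$$|m(0)-ae_1|\le3\epsilon\ell^3.\tag{10}$$

The matrix $\Sigma$ is not a function of $m$, but on $\mathcal G_t$ it nearly is.

**Lemma 2.** *Always $cI\preceq\Sigma\preceq8I$. If two paths in $\mathcal G_t$ start from the same state and $|m(t)-m'(t)|\le\sqrt\epsilon$, then $\|\Sigma(t)-\Sigma'(t)\|\le\epsilon^c$.*

*Proof.* We have $(1-\theta_i^2)/4\le c_i\le1$. For a unit vector $v$ and $|x|\le2A$, the event $|x\cdot\sigma|>7A$ contributes at most $1/2$ to $\langle\!\langle(v\cdot\sigma)^2\rangle\!\rangle=1$, by Cauchy–Schwarz. The first claim now follows from (5).

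Gronwall's inequality, applied backwards in (9), gives

$$|m(u)-m'(u)|\le C\min\big(1,\sqrt\epsilon\,e^{C(t-u)}\big).$$

Thus $N^{-1}\sum_i|\bar s_i(t)-\bar s_i'(t)|\le\epsilon^c$. Choose $x\in\mathcal X$ within $\epsilon$ of $bm(t)$, and for both paths write

$$s_i\theta_i=\bar s_i\tanh(x\cdot\sigma_i)+U_i\tanh(x\cdot\sigma_i)+s_i\big(\theta_i-\tanh(x\cdot\sigma_i)\big).$$

Apply (6) to the difference. The three terms contribute at most $C\ell\epsilon^c$, $C\epsilon\ell^3$ and $C\ell\sqrt\epsilon$. ∎

**Lemma 3.** *There is $\delta_0>0$ such that, on $\mathcal G$, recall occurs if $|z-m_*e_1|\le\delta_0$ at some time before $\ell^2/2$.*

*Proof.* The Jacobian of $F(z)-z$ at $m_*e_1$ is diagonal, with entries at most $-1/A$. In a small ball, the distance $d=|z-m_*e_1|$ therefore obeys $\dot d\le-d/(2A)+\epsilon\ell^4$. ∎

## 3 Volume expansion

By (3), a small overlap grows at rate $b_\nu(1-q)-1$. By (2), the same expression is the contribution of coordinate $\nu$ to the divergence of the drift, even when $m_\nu$ is large. Growth of a light pattern thus forces volume expansion among the heavy ones. We now turn this expansion into a bound on probability.

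Define

$$\chi(t)=\int_0^t\big(1-q(z(u))\big)du,\qquad\Lambda_\nu(t)=b_\nu\chi(t)-(1-1/\ell)t.$$

Fix the initial state. Let $\eta^2=\eta_0/N$, where the small constant $\eta_0$ is chosen below. For a set $S$ of patterns and a bounded $W\ge0$ determined by the path up to time $t$, put

$$\|W\|_{S,t}=\sup_{x\in\mathbb R^S}\mathbb E\big[We^{-|m_S(t)-x|^2/2\eta^2}\big].$$

For empty $S$ this is $\mathbb EW$, and enlarging $S$ can only decrease it. For $\nu\in S$ and $k\ge0$, averaging over a centred Gaussian $x_\nu$ of variance $\eta^2(e^{2k}-1)$ gives

$$\big\|W\exp\big(-k-m_\nu(t)^2e^{-2k}/2\eta^2\big)\big\|_{S\setminus\{\nu\},t}\le\|W\|_{S,t}.\tag{11}$$

**Lemma 4.** *Let $W$ be determined at time $t_0$. For $t\ge t_0$, set*

$$W_t=W\,1_{\mathcal G_t}\,1\{|m_{S^c}|\le\epsilon^{2/3}\text{ on }[t_0,t]\}\,\exp\sum_{\nu\in S}\big(\Lambda_\nu(t)-\Lambda_\nu(t_0)\big).$$

*Then $\|W_t\|_{S,t}\le e^{2p(t-t_0)/\ell}\|W\|_{S,t_0}$.*

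*Proof.* Put $r=m_S(t)-x$ and $u(t,x)=\mathbb E[W_te^{-|r|^2/2\eta^2}]$. Let $\langle\cdot\rangle$ denote expectation with this integrand as a normalised weight. Flipping neuron $i$ multiplies the Gaussian factor by $e^{s_iZ_i-d^2/2}$, where

$$Z_i=2\sigma_{i,S}\cdot r/\eta_0,\qquad d^2=4|S|/(N\eta_0)\le C\epsilon^2.$$

The indicators can only decrease. So, for fixed $N$ and uniformly in $x$,

$$u(t+\delta,x)\le u(t,x)(1+\delta H)+O(\delta^2),\qquad H=\Big\langle\sum_{\nu\in S}\dot\Lambda_\nu+\sum_ic_i\big(e^{s_iZ_i-d^2/2}-1\big)\Big\rangle.$$

Both $u$ and $uH$ are continuous in $x$ and vanish at infinity. Hence $\max_xu$ increases at a bounded rate, and its upper right derivative is at most the largest value of $uH$ at a maximiser. It suffices to prove $H\le2p/\ell$ at a maximiser $x$ with $u>0$.

There, the inequality $u(t,x+\eta^2y)\le u(t,x)$ reads

$$\langle e^{y\cdot r}\rangle\le e^{\eta^2|y|^2/2}\qquad\text{for all }y\in\mathbb R^S.$$

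Consequently $\langle r\rangle=0$, the matrix $\Gamma=\langle rr^{\top}\rangle/\eta^2$ satisfies $\Gamma\preceq I$, and $\langle|r|^4\rangle\le C\epsilon^4$. Each $Z_i$ is subgaussian with parameter $d$. Expanding the exponentials to second order therefore costs $O(Nd^3)=O(p\epsilon)$. With (7), and with $\Sigma_S$ the $S\times S$ block of $\Sigma$,

$$H=\Big\langle\sum_S\dot\Lambda_\nu\Big\rangle-\frac{\langle r\cdot(F_N(m)-m)_S\rangle}{\eta^2}+\frac{\langle r^{\top}\Sigma_Sr-\eta^2\operatorname{tr}\Sigma_S\rangle}{2N\eta^4}+O(p\epsilon).$$

Extend $x=\langle m_S\rangle$ by zeros to $\mathbb R^p$, and let $B$ be the $S\times S$ block of $DF(x)-I$. By (2), the first term is $\operatorname{tr}B+|S|/\ell+O(p\epsilon^{2/3})$.

Since $F_S$ is even in $m_{S^c}$ and $F_N-F$ has a small Lipschitz constant,

$$(F_N(m)-m)_S=(F_N(x)-x)_S+Br+O(|r|^2+\epsilon^{4/3}).$$

As $\langle r\rangle=0$, the second term is $-\operatorname{tr}(B\Gamma)+O(p\epsilon^{1/3})$.

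Let $\Sigma_*$ be the value of $\Sigma_S$ on one path with $W_t>0$ and $|r|\le\epsilon^{2/3}$. Such a path exists by the moment bound. On every path with $W_t>0$, Lemma 2 gives

$$\|\Sigma_S-\Sigma_*\|\le\epsilon^c+C|r|\epsilon^{-2/3}.$$

The third term is thus $\operatorname{tr}[\Sigma_*(\Gamma-I)]/(2\eta_0)+O(p\epsilon^c)$. Altogether,

$$H=\operatorname{tr}\Big[\Big(B-\frac{\Sigma_*}{2\eta_0}\Big)(I-\Gamma)\Big]+\frac{|S|}{\ell}+O(p\epsilon^c).$$

We have $\|B\|\le A+1$, $\Sigma_*\succeq cI$ and $I-\Gamma\succeq0$. The trace is therefore nonpositive if $\eta_0$ is small enough. ∎

**Proposition 5.** *Let $b_1\le b_*\le A$ and $\lambda_*=b_*-1$. Call $\nu$ light if $b_\nu\le b_*$, and heavy otherwise. Put $\Theta=\sum_\nu(b_\nu-b_*)_+$. Suppose that initially $|m_1|\le\epsilon^{\lambda_1/\lambda_*}\ell^5$, and that the other light overlaps have norm at most $\epsilon\ell^5$. Then*

$$P\big(|m_1(t)|\ge1/\ell\text{ for some }t\le e^p\big)\le\exp\big(-\Theta\ell/\lambda_*+Cp\log\ell\big).$$

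*Proof.* We may assume $\Theta\ge Kp\log\ell/\ell$, for a large constant $K$, since otherwise the claim is trivial.

**The light overlaps.** Define $\Lambda_*$ using the weight $b_*$. For each index, including $*$, let

$$R_\nu(t)=\max_{u\le t}\big(\Lambda_\nu(t)-\Lambda_\nu(u)\big).$$

For $\nu=1$, replace this by its maximum with $\ell(1-\lambda_1/\lambda_*)+\Lambda_1(t)$. Each $R_\nu$ is nonnegative and $A$-Lipschitz. While positive, it has the same increments as $\Lambda_\nu$.

Let $t_*$ be the first time at which $R_*=h:=\ell-9A^2\log\ell$. For light $\nu\ge2$ we have $R_\nu\le R_*$. Since $\chi(t)\le t$, we also have

$$\frac{\Lambda_1}{\lambda_1+1/\ell}\le\frac{\Lambda_*}{\lambda_*+1/\ell}.$$

It follows that $R_\nu\le\ell-8\log\ell$ for all light $\nu$, up to time $t_*$.

On $\mathcal G$, while $|z_\nu|\le1/\ell$, equations (3) and (9) give

$$\frac{d}{dt}|z_\nu|\le\Big(\dot\Lambda_\nu-\frac1{2\ell}\Big)|z_\nu|+|\zeta_\nu|.$$

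Integrating and using Minkowski's inequality, we find that the vector of the light $z_\nu e^{-R_\nu}$ has norm at most $4\epsilon\ell^5$. This keeps each light $|z_\nu|$ below $4\ell^{-3}$, so the estimate persists up to $t_*\wedge e^p$. Up to that time,

$$\sum_{\nu\text{ light}}m_\nu^2e^{-2R_\nu}\le25\epsilon^2\ell^{10}.\tag{12}$$

In particular $|m_1|<1/\ell$. It remains to bound $P(\mathcal G,\ t_*\le e^p)$.

**One time window.** Fix a real $y$ and integers $n\ge0$ and $1\le L\le\ell^3$, with $n+L\le e^p$. Write $\Delta\Lambda$ for increments over $[n,n+L]$. We claim that

$$P\Big(\mathcal G,\ n+L\le t_*,\ R_*(n)\le A,\ \sum_{\text{heavy}}(\Delta\Lambda_\nu-\ell)\ge y\Big)\le e^{-y+C_1p(1+L/\ell)\log\ell}.\tag{13}$$

To each path in this event we attach a *schedule*: a list, for each pattern, of labelled intervals.

- A heavy pattern gets the single interval $[n,n+L]$, with label $k=\ell$.
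- For a light pattern, cut $[n,n+L]$ at the integers where $R_\nu\le A$. Keep those pieces $[u,u']$ on which $R_\nu$ exceeds $\ell/4$ somewhere. Give each the label $k=\lceil R_\nu(u')+7\log\ell\rceil\le\ell$.

Each light piece begins with $R_\nu(u)\le A$, except possibly the first piece of pattern 1. So a pattern has at most $1+CL/\ell$ intervals, and there are at most $e^{Cp(1+L/\ell)\log\ell}$ schedules.

The Lipschitz bound shows that $R_\nu>0$ throughout a kept piece. Hence

$$\Lambda_\nu(u')-\Lambda_\nu(u)-k\ge-C\log\ell,$$

with a further loss of at most $\ell\le p$ for the exceptional piece.

Fix one schedule. On each unit time interval, let $S$ consist of the patterns that have an interval covering it. Let $\mathcal H$ be the event that $|m_{S^c}|\le\epsilon^{2/3}$ on each of these unit intervals. Apply Lemma 4 on each of them, and apply (11) whenever an interval of the schedule ends. This gives

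$$\mathbb E\Big[1_{\mathcal G\cap\mathcal H}\exp\sum_{\text{intervals}}\Big(\Lambda_\nu(u')-\Lambda_\nu(u)-k-\frac{m_\nu(u')^2e^{-2k}}{2\eta^2}\Big)\Big]\le e^{2pL/\ell}.$$

By (12), every path with this schedule lies in $\mathcal H$. On such a path the quadratic terms sum to at most $CN\epsilon^2(1+L\ell^{-4})\le Cp$. The exponent is therefore at least $y-Cp(1+L/\ell)\log\ell$. Markov's inequality and a sum over schedules prove (13).

**The final excursion.** Suppose $t_*\le e^p$. Let $n$ be the last zero of $R_*$ before $t_*$, rounded up to an integer. Put $L=\min(\lfloor t_*\rfloor-n,\lfloor\ell^3\rfloor)$. Then $R_*(n)\le A$, and

$$\Delta\Lambda_\nu=\frac{b_\nu}{b_*}\Delta\Lambda_*+\frac{b_\nu-b_*}{b_*}(1-1/\ell)L.$$

If $L=\lfloor t_*\rfloor-n$, then $\Delta\Lambda_*\ge h-2A$. This forces $L\ge L_0:=\ell/\lambda_*-C\log\ell$, and we may take

$$y=\frac{\Theta}{b_*}\big(\ell+(1-1/\ell)L\big)-Cp\log\ell.$$

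For $K\ge4AC_1$ the exponent in (13) decreases with $L$. At $L_0$ it equals $-\Theta\ell/\lambda_*+O(p\log\ell)$.

If instead $L=\lfloor\ell^3\rfloor$, then $\Delta\Lambda_*\ge-A$, and we may take $y=\Theta L/(2A)-Cp\ell$. The exponent in (13) is then below $-p\ell^2\le-\Theta\ell/\lambda_*$.

Sum over $n\le e^p$ and $L\le\ell^3$, and add $P(\mathcal G^c)$. ∎

## 4 Recall probabilities

Put $\hat a=\max(a,\epsilon)$ and

$$I(a)=\sum_{\nu=1}^p\Big(\frac{g_\nu-T}{g_1-T}\log\frac1{\hat a}-\frac12\log\frac Np\Big)_+ .$$

**Theorem 1.** *For each $A\ge2$ there are $\alpha_0>0$ and $C$ with the following property. If $\log N\le p\le\alpha_0N$ and the patterns are typical, then for all weights satisfying (1) and all $a\in[0,1]$,*

$$e^{-I(a)-Cp\log\ell}\le P_a(\mathcal R)\le P_a(\mathcal V)\le e^{-I(a)+Cp\log\ell}.$$

*Proof.* Let $\tau_1=\lambda_1^{-1}\log(1/\hat a)\le A\ell$, so that $I(a)=\sum_\nu(\lambda_\nu\tau_1-\ell)_+$.

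The upper bound is trivial if $I(a)=0$. Otherwise it follows from (10) and Proposition 5 with $\lambda_*=\ell/\tau_1$.

**A modified dynamics.** For the lower bound we hold back the competing patterns by reversing their drift. This is the usual change of measure for confining an unstable Ornstein–Uhlenbeck process.

Put $h=\ell-9\log\ell$. Let $u_\nu=(\tau_1-h/\lambda_\nu)_+$ if $\nu\ge2$ and $\lambda_\nu>0$, and let $u_\nu=0$ otherwise. Let $\vartheta$ be the first time at which $|m|>2\ell^{-3}$, and set

$$y_\nu(t)=\lambda_\nu m_\nu(t)\,1\{t<u_\nu\wedge\vartheta\}.$$

Under the law $Q$, the cue has overlap $\hat a$, and $h_i/T$ is replaced by $h_i/T-2\sigma_i\cdot y$. In (7)–(9) this replaces $b_\nu$ by $2-b_\nu$ until time $u_\nu\wedge\vartheta$.

By Doob's inequality and $N\hat a^2\ge p$, with $Q$-probability at least $1-C/p$ we have $\mathcal G$, the bound (10) with $\hat a$, and

$$\sup_t\Big|m_1(0)-\hat a+\int_0^te^{-\lambda_1u}dM_1\Big|\le\hat a/4.$$

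We show that recall occurs on this event.

Unless $\vartheta$ cuts the modification short, (3) shows that each $z_\nu$ with $\nu\ge2$ is amplified by at most $e^h$ before time $\tau_1$. By (9), $|m_\perp|\le\ell^{-3}$ on $[0,\tau_1]$. Likewise $|m_1(t)|\le C\ell^4\hat ae^{\lambda_1t}$, which is at most $\epsilon^c$ for $t\le\tau_1-h/A$. These bounds hold up to and including time $\vartheta$, so the modification is never cut short.

Now apply (8) to $X=e^{-\lambda_1t}m_1$. As long as $X\in[\hat a/2,2\hat a]$ and $t\le\tau_1-K$, its integrated drift is at most $C\hat a(e^{-2\lambda_1K}+1/\ell)$ in absolute value. For a large constant $K$ this is below $\hat a/8$, so $X$ stays in that interval.

At time $(\tau_1-K)_+$ the modification has ended, $m_1\ge c$ and $|m_\perp|\le\ell^{-3}$. For any further bounded time, $z$ stays close to the solution of $\dot x=\tanh(b_1x)-x$ on the first axis. Lemma 3 then gives

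$$Q(\mathcal R)\ge1-C/p.\tag{14}$$

**Its relative entropy.** The change of initial law costs at most $Cp$. With $c_i'$ the modified rates, the dynamics costs

$$\mathbb E_Q\int\sum_i\big(c_i'\log(c_i'/c_i)-c_i'+c_i\big)dt.$$

The $i$th summand is at most $\frac12\max(c_i,c_i')\log^2(c_i'/c_i)$. This in turn is at most $(\sigma_i\cdot y)^2(1+w_i)^3$, where

$$w_i=\min\big(1,|h_i|/T+2|\sigma_i\cdot y|\big).$$

Before $\vartheta$ we have $N^{-1}\sum_iw_i\le C\ell^{-3}$. By (5) and (6), the cost is at most $(1+C/\ell)\mathcal K$, where $\mathcal K=N\,\mathbb E_Q\int|y|^2dt$.

To bound $\mathcal K$, apply Dynkin's formula to the nonnegative quantity

$$\frac N2\sum_{u_\nu>0}\lambda_\nu m_\nu(t\wedge u_\nu\wedge\vartheta)^2.$$

If the sum is nonempty then $\hat a\le\epsilon^c$, so its initial mean is at most $Cp$ by (5). All its terms have $\lambda_\nu\ge1/(2A)$. By (8), its drift is at most

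$$-(1-C/\ell)N|y|^2+Cp/\ell+(1+C/\ell)\sum_{u_\nu>t}\lambda_\nu.$$

Integrating up to $\tau_1$ and using $I(a)\le Cp\ell$, we get

$$\mathcal K\le(1+C/\ell)\sum_\nu\lambda_\nu u_\nu+Cp\le I(a)+Cp\log\ell.$$

So the relative entropy $\mathrm{KL}(Q\|P_a)$ is at most $I(a)+Cp\log\ell$. The lower bound follows from (14) and the entropy inequality

$$Q(\mathcal R)\log\frac1{P_a(\mathcal R)}\le\mathrm{KL}(Q\|P_a)+\log2.\qquad∎$$

If $a\ge\epsilon$ and every $u_\nu$ vanishes, then $Q=P_a$. In that case (14) applies to the original network.

## 5 Critical overlaps

Fix $T>0$ and $g_1=g$. Let the other weights lie in $[0,G]$, with empirical distribution converging, as $N\to\infty$, to a fixed law $\rho$ whose support contains $G$. Let $p=\lfloor\alpha N\rfloor$, and assume

$$T<g<G,\qquad G(1-m_*^2)<T.\tag{15}$$

For given $0<g<G$, these conditions hold at all sufficiently low positive temperatures. They imply (1) for some $A$. Constants may now depend on $T,g,\rho$. Put

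$$\bar b=G/T,\qquad\bar\lambda=\bar b-1,\qquad\gamma=\lambda_1/\bar\lambda=\frac{g-T}{G-T}.$$

**The planar flow:**

The other patterns will turn out to act as one Gaussian pattern of weight $G$. With $Z$ standard normal, consider the following flow on $x,r\ge0$:

$$\dot x=-x+\mathbb E\tanh(b_1x+\bar brZ),\qquad\dot r=-r+\bar br\,\mathbb E\operatorname{sech}^2(b_1x+\bar brZ).\tag{16}$$

In the variables $(e^{-\lambda_1t}x,e^{-\bar\lambda t}r)$, the vector field and its derivative are $O(e^{2\lambda_1t})$ on bounded sets as $t\to-\infty$. So for each $k_1,k_2\ge0$ there is a unique solution $\Phi_{k_1,k_2}$ for which these variables tend to $(k_1,k_2)$ at $-\infty$. It depends continuously on $(k_1,k_2)$. It is also the limit of the solutions started at times $-K\to-\infty$ with rescaled data tending to $(k_1,k_2)$.

Define $r_*>0$ by $\bar b\,\mathbb E\operatorname{sech}^2(\bar br_*Z)=1$.

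**Lemma 6.** *The points $(m_*,0)$ and $(0,r_*)$ are hyperbolic sinks of (16). There is $\kappa=\kappa(g/T,G/T)\in(0,\infty)$ such that $\Phi_{k,1}$ tends to the first if $k>\kappa$, and to the second if $0\le k<\kappa$.*

*Proof.* The Jacobians at these points are diagonal, with negative entries by (15). The only other fixed point on the axes is the origin, which is a source.

Fix $r>0$ and put $\phi(h)=\mathbb E\operatorname{sech}^2(h+\bar brZ)$. The function $2\operatorname{sech}^2\tanh$ is odd, and it is positive and log-concave on $(0,\infty)$. By reflection, $-\phi'(h)$ is its expectation under Brownian motion started at $h>0$, run for time $\bar b^2r^2$ and killed at zero.

Marginals of log-concave functions are log-concave [14]. Applying this to time discretisations of the Brownian path shows that $-\phi'$ is log-concave on $(0,\infty)$, where it is also positive. Its integral $w=\phi(0)-\phi$ is then log-concave too, so $ww''\le w'^2$.

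At an interior fixed point put $h=b_1x$ and $\bar\phi=h^{-1}\int_0^h\phi$. Then $b_1\bar\phi=1$ and $\bar b\phi(h)=1$. The Jacobian is

$$\begin{pmatrix}-b_1(\bar\phi-\phi)&\bar b^2r\phi'\\ b_1\bar br\phi'&\bar b^3r^2\phi''\end{pmatrix},$$

with determinant $b_1\bar b^3r^2[(\bar\phi-\phi)w''-w'^2]$. This is negative, because $0<\bar\phi-\phi<w$ and $w'>0$. All interior fixed points are therefore hyperbolic saddles. The fixed points are isolated and lie in $[0,1]^2$, so there are finitely many.

The function $\frac12b_1x^2+\frac12\bar br^2-\mathbb E\log\cosh(b_1x+\bar brZ)$ is a strict Lyapunov function. Hence every orbit converges to a fixed point.

The off-diagonal entries of the Jacobian are negative throughout the open quadrant. By Kamke's comparison theorem [15], the flow preserves the order "$x$ larger, $r$ smaller". So the solutions $\Phi_{k,1}$ are ordered in $k$.

The values of $k$ leading to $(0,r_*)$ thus form a relatively open initial interval containing $0$. Those leading to $(m_*,0)$ form an open final interval. The latter is nonempty, since $\Phi_{k,1}$ is a time shift of $\Phi_{1,k^{-1/\gamma}}$.

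The remaining $k$ form an interval, and they lead to saddles. Two distinct ordered solutions cannot tend to the same saddle. Indeed, in the coordinates $(x,-r)$ the unstable eigenvalue has a positive left eigenvector, and its product with the difference of the two solutions would eventually grow. The remaining interval is therefore finite, so it is a single point. ∎

**The threshold:**

For small $\alpha$, let $\tau$ be the unique positive solution of

$$\frac{G\alpha}{G-T}\int e^{2(g'-T)\tau/T}\rho(dg')=1,\qquad\text{and put}\qquad a_c=\kappa\,e^{-(g-T)\tau/T}.\tag{17}$$

Laplace's method gives $\bar\lambda\tau=(1+o(1))\ell$. Hence $a_c=\alpha^{\gamma/2+o(1)}$.

**Theorem 2.** *Assume (15). For each $\delta\in(0,1)$ there is $\alpha_0>0$ such that the following holds for $0<\alpha<\alpha_0$, as $N\to\infty$ with typical patterns.*

- *If $(1+\delta)a_c\le a\le1$, then $P_a(\mathcal R)\to1$.*
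- *If $0\le a\le(1-\delta)a_c$, then $P_a(\mathcal V)\to0$.*

*Proof.* It suffices to consider a sequence of loads $\alpha\to0$ and of cues for which $ae^{\lambda_1\tau}$ tends to some $k\in[0,\infty]$ other than $\kappa$. We prove the conclusion for all but finitely many terms. Below, $o(1)$ refers to $\alpha\to0$, with $N$ large enough for each $\alpha$, and constants may depend on $k$.

If $a\ge\alpha^{\gamma/4}$, the remark at the end of section 4 gives recall. So assume $a<\alpha^{\gamma/4}$, and work on the event that $\mathcal G$ and (10) hold. Put

$$t_0=\frac{\gamma\ell}{8\bar\lambda},\qquad c_0=\frac{\bar b-b_1}{2(\bar b+b_1)},\qquad C_0=\frac2{\bar\lambda}+\frac1{c_0}.$$

**The linear stage.** By (3) and (9), on $[0,t_0]$ we have

$$|m|\le\epsilon^{\gamma/3},\qquad|m_\perp|\le C\epsilon^{1-\gamma/8}\ell^4.\tag{18}$$

Choose $g_0\in(g,G)$ that is not an atom of $\rho$. For $g_\nu>g_0$ define

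$$Y_\nu=m_\nu(0)-\mathbb Em_\nu(0)+\int_0^{t_0}e^{-\lambda_\nu u}dM_\nu,$$

and set $Y_\nu=0$ otherwise. By the inequalities of Hoeffding and Freedman, $\|Y\|_\infty\le\epsilon^3$ with probability tending to one.

Take deterministic $w_\nu\in[0,1]$ supported on $g_\nu>g_0$. By Itô's formula, $\sum_\nu w_\nu Y_\nu^2$ is a sum of three terms.

- The first is a quadratic form in the centred initial spins, with rank at most $p$ and norm at most $2/N$. It has mean $(1-a^2)\sum_\nu w_\nu/N$ and variance $O(1/N)$.
- The second is a martingale. Its variance is $O(1/N)$, since $\|\Sigma\|\le8$.
- The third is the compensator, which by (18) equals $(1+o(1))\sum_\nu w_\nu/(N\lambda_\nu)$.

With probability tending to one, it follows for $u=0,\tau,C_0\ell$ that

$$\Psi(u):=\epsilon^{-2}\sum_\nu Y_\nu^2e^{-2(\bar b-b_\nu)u}=(1+o(1))\int_{g'>g_0}\frac{g'}{g'-T}e^{-2(G-g')u/T}\rho(dg').$$

Because $G$ lies in the support of $\rho$, this gives

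$$\Psi(0)\le C,\qquad\Psi(C_0\ell)=\epsilon^{o(1)},\qquad\epsilon^2e^{2\bar\lambda\tau}\Psi(\tau)=1+o(1).\tag{19}$$

The function $\Psi$ is nonincreasing and log-convex. Therefore

$$(\log\Psi)'=o(1)\quad\text{uniformly on }[t_0/2,C_0\ell].\tag{20}$$

**Reduction to two variables.** For $t\ge t_0$ and $\nu\ge2$, define

$$v_\nu=Y_\nu e^{b_\nu\chi(t)-t},\qquad D=e^{\bar b\chi(t)-t},\qquad r=|v|=\epsilon D\sqrt{\Psi(\chi)},\qquad\Delta=\frac{|z_\perp-v|}{\epsilon D}.$$

By (18), the error terms in (8) for $m_\perp$ have norm at most $\epsilon^{1+\gamma/4}$ on $[0,t_0]$. Also $|\mathbb Em_\perp(0)|\le a\epsilon\ell^2$ and $t_0-\chi(t_0)\le\epsilon^{\gamma/2}$. The coordinates $\nu\ge2$ with $g_\nu\le g_0$ have norm at most $C\epsilon\ell^4e^{(g_0/T-1)t_0}$ at time $t_0$. So for some constant $c_1\in(0,1/8)$,

$$\Delta(t_0)\le\epsilon^{2c_1},\qquad D(t_0)\ge\epsilon^{-3c_1}.$$

Let $t_1$ be the first time after $t_0$ at which $D=\epsilon^{-2c_1}$, or $C_0\ell$ if that is earlier. By (3) and (9),

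$$\dot\Delta\le\frac{C\|z_\perp\|_\infty^2|z_\perp|+\epsilon\ell^4}{\epsilon D}.$$

While $\Delta\le\epsilon^{c_1}$, (19) gives $|z_\perp-v|\le\epsilon^{c_1-o(1)}r$. Since $|z|\le\sqrt2$, it follows that $r\le2$ and $D\le\epsilon^{-1-o(1)}$. Hence

$$\|z_\perp\|_\infty\le\epsilon^{c_1-o(1)},\qquad|z_\perp|\le C\epsilon D.$$

Then $\dot\Delta\le\epsilon^{2c_1-o(1)}$ before $t_1$. So $\Delta$ never reaches $\epsilon^{c_1}$, and these bounds hold on all of $[t_0,t_1]$.

By (20), $\sum_\nu(\bar b-b_\nu)v_\nu^2=o(r^2)$. Thus

$$|bz_\perp|=\bar br+o(1),\qquad\dot r=r\big(\bar b(1-q(z))-1+o(1)\big).$$

In $F_1(z)$ and $q(z)$, replace the signs $\sigma^\nu$, $\nu\ge2$, one at a time by standard normal variables. By Taylor's formula the total change is at most $C\sum_{\nu\ge2}|z_\nu|^3=o(1)$. Consequently $(z_1,r)$ solves (16) on $[t_0,t_1]$, with an additive error that is uniformly $o(1)$.

**Matching.** If $k<\infty$, put $\tau'=\tau$ and $(k_1,k_2)=(k,1)$. If $k=\infty$, put $\tau'=\lambda_1^{-1}\log(1/a)$ and $(k_1,k_2)=(1,0)$. In both cases $\tau'-t_0\to\infty$, and in the second $\tau-\tau'\to\infty$.

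For $t_0\le t\le\tau'\wedge t_1$, (19) and (3) give

$$r^2\le\sum_\nu Y_\nu^2e^{2\lambda_\nu t}\le2e^{-2\lambda_1(\tau-t)},\qquad|z_1|\le(a+C\epsilon\ell^4)e^{\lambda_1t}.$$

Here $\epsilon\ell^4e^{\lambda_1\tau}=o(1)$, because $\gamma<1$. Therefore

$$t-\chi(t)\le C\int_0^t|z|^2du\le Ce^{-2\lambda_1(\tau'-t)}+o(1).$$

In particular $D\ge ce^{\bar\lambda t}$ on this interval. Since always $\dot D/D\ge-1$, we get $t_1-\tau'\to\infty$.

For fixed large $K$, equations (3), (9), (19) and (20) now give, at time $\tau'-K$,

$$\big(e^{\lambda_1K}z_1,\ e^{\bar\lambda K}r\big)=(k_1,k_2)+O(e^{-2\lambda_1K})+o(1).$$

Let $\alpha\to0$ and then $K\to\infty$. We conclude that $(z_1,r)(\tau'+\cdot)$ converges locally uniformly to $\Phi_{k_1,k_2}$.

**Above the threshold.** If $k>\kappa$, the limiting solution tends to $(m_*,0)$, and Lemma 3 gives recall.

**Below the threshold.** If $k<\kappa$, then by time $\tau+O(1)$ the pair $(z_1,r)$ enters any prescribed neighbourhood of the sink $(0,r_*)$. Choose a small neighbourhood that is forward invariant under small perturbations of (16). In it $r\ge r_*/2$, so $D\ge c/\epsilon$, and hence $t_1=C_0\ell$.

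In this neighbourhood $1-q$ is close to $1/\bar b$. By (3), all coordinates with $b_\nu\le b_1$ then contract at rate at least $c_0$, apart from the forcing $\zeta$. At time $C_0\ell\le\ell^2$, the corresponding overlaps have norm at most $C\epsilon\ell^4$.

Restart the process at that time and apply Proposition 5 with $b_*=b_1$. Here $\Theta\ge cp$. The probability that $|m_1|$ reaches $1/\ell$ within a further time $e^p$ is thus at most $e^{-cp\ell+Cp\log\ell}\le e^{-p}$. ∎

## 6 Conclusion

Consider sequential dynamics at a fixed positive temperature, with the weights of section 5 and a pattern satisfying (15). With $N\to\infty$ taken first and $\alpha$ small, we have proved the following.

(1) The radius of attraction for random errors is $(1-a_c)/2$, where $a_c$ is given by (17) up to a factor tending to one as $\alpha\to0$. In particular,

$$a_c=\alpha^{\frac{g-T}{2(G-T)}+o(1)}.$$

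If $\rho$ has an atom at $G$, (17) reduces to the formula in the introduction. Below the threshold, waiting for a time $e^{p}$ does not bring the pattern back.

(2) The probability $V=P_0(\mathcal R)$ is the expected fraction of all $2^N$ initial states from which the pattern is recalled. By Theorem 1, for large $N$,

$$-\frac1N\log V=\frac\alpha2\log\frac1\alpha\int\frac{(g'-g)_+}{g-T}\,\rho(dg')+O\Big(\alpha\log\log\frac1\alpha\Big).$$

To leading order, each heavier pattern shrinks the basin in proportion to its excess weight, on a logarithmic scale. Lighter patterns have no effect at this order.

We have not determined the threshold for the heaviest patterns, $g=G$, a case that includes the ordinary Hebb rule. Zero temperature, adversarial errors and loads near saturation are also outside these results.

## References

[1] D. J. Amit, H. Gutfreund and H. Sompolinsky, Phys. Rev. A 32 (1985) 1007; Ann. Phys. 173 (1987) 30.

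[2] A. Bovier and V. Gayrard, *The retrieval phase of the Hopfield model: a rigorous analysis of the overlap distribution*, arXiv:cond-mat/9507111.

[3] A. Ali, J. Boursier, H.-B. Chen, F.-H. Ho, V. Issa and J.-C. Mourrat, *Free energy of the Hopfield model*, arXiv:2611.03306.

[4] C. Marzban and R. Viswanathan, *Stochastic neural networks with the weighted Hebb rule*, arXiv:cond-mat/9308005.

[5] L. Viana and A. C. C. Coolen, J. Phys. I France 3 (1993) 777.

[6] L. Viana, C. Martínez and E. Cota, Rev. Mex. Fís. 42 (1996) 97.

[7] I. Karandashev, B. Kryzhanovsky and L. Litinskii, *Weighted patterns as a tool for improving the Hopfield model*, arXiv:1205.0908.

[8] J. Komlós and R. Paturi, Neural Networks 1 (1988) 239.

[9] S. Amari and K. Maginu, Neural Networks 1 (1988) 63; A. C. C. Coolen and D. Sherrington, Phys. Rev. Lett. 71 (1993) 3886.

[10] T. Mikami, Hokkaido Math. J. 24 (1995) 491.

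[11] Y. Bakhtin and H.-B. Chen, *Long exit times near a repelling equilibrium*, arXiv:1908.11840; *Atypical exit events near a repelling equilibrium*, arXiv:1911.06437.

[12] Y. Bakhtin, H.-B. Chen and Z. Pajor-Gyulai, *Rare transitions in noisy heteroclinic networks*, arXiv:2205.00326.

[13] D. A. Freedman, Ann. Probab. 3 (1975) 100; for continuous time, S. van de Geer, Ann. Statist. 23 (1995) 1779.

[14] A. Prékopa, Acta Sci. Math. (Szeged) 34 (1973) 335.

[15] H. L. Smith, *Monotone Dynamical Systems*, American Mathematical Society, 1995.
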